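\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\End}{End}

\title{\bf Sharp Bounds on the Predictor Rank for Time-varying Markov Jump Linear Systems with Control Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far the finite horizon optimal controller of a Markov jump linear system with input delay $d$ can be compressed. The known controller has a separate gain for each of the $d-1$ pending inputs. We define its predictor rank $r$ as the least number of linear combinations that can replace any block of consecutive pending inputs without changing the control. For independent modes, $r$ is at most the state dimension $n$. Let $N$ be the horizon, and let the transition matrix have $\rho\geq2$ nonzero eigenvalues. Under the known Riccati condition for unique solvability, we prove that $r=O(\rho^{2N/d})$, with a constant independent of $d$ and $N$. For every irreducible aperiodic chain with $\rho\ge2$, every $n\geq3$ and almost all time-varying coefficients, we show that $r$ has the exact order $\min\{d,\rho^{2N/d}\}$. For these systems the rank becomes proportional to the delay at $N=\frac d2\log_\rho d+O(d)$. If all transition probabilities are positive, the base $\rho^2$ is also attained by time-invariant systems whose state and input dimensions are $O(N/d)$.
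\end{abstract}

\section{Introduction}

Linear quadratic control of Markov jump linear systems (MJLSs) without delay is a classical subject \cite{CFM}. The optimal control is a mode-dependent feedback of the state, and its gains come from coupled Riccati equations. An input delay changes the picture, because the control must also take account of inputs that have been sent but not yet applied.

For deterministic systems these pending inputs are handled by a predictor. Finite spectrum assignment \cite{MO} and the reduction method \cite{Art} collect them in a single vector of the dimension $n$ of the state, however long the delay is. In \cite{ZLXF}, the same structure was obtained for systems with independent multiplicative noise: the optimal control is a linear function of the conditional mean of the future state.

Correlated modes were treated by Han, Li and Zhang \cite{HLZ}, who gave a necessary and sufficient condition for unique solvability and an explicit optimal controller for time-varying MJLSs. The infinite horizon problem was solved in \cite{HLZ2}, and Markovian packet losses with input delay were studied in \cite{LHZ,LLZ}. The controllers of \cite{HLZ,HLZ2} are not in predictor form. They carry one gain matrix for every pending input. We are not aware of an earlier result that determines, for a given horizon, how much of this description is needed.

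In this paper we measure the size of the controller by a Hankel rank $r$. Let $\rho\ge2$ be the number of nonzero eigenvalues of the transition matrix. Theorem 1 gives $r=O(\rho^{2N/d})$ under the solvability condition of \cite{HLZ}. In particular, when $N/d$ is bounded, the control can be evaluated with $O(\log d)$ multiplications per step instead of $O(d)$. Theorem 2 gives a matching lower bound, up to the trivial limit $O(d)$, for irreducible aperiodic chains, $n\ge3$ and almost all time-varying coefficients. Theorem 3 shows, for positive transition matrices, that time invariance does not lower the base $\rho^2$ in any bound that is polynomial in the state and input dimensions. All three results concern the exactly optimal controller.

The use of ranks of off-diagonal blocks comes from time-varying realization theory and quasiseparable matrices \cite{DV,EG}. Our upper bound is an induction in the spirit of the method of steps \cite{BC}. For the lower bounds we make the optimal controller pass two signals repeatedly through the delay line, so that their correlation is an interleaved matrix product. That such products have large rank is an idea from Nisan and Wigderson's work on iterated matrix multiplication \cite{NW}.

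Section 2 defines the predictor rank. Section 3 states the lemmas and the main results, Section 4 evaluates the bounds for a two-mode chain, and Section 5 concludes. Proofs are in the appendices.

Notations: A prime denotes transposition, $e_i$ is a unit vector, $\one$ is the all-ones vector and $1\{\cdot\}$ is an indicator. Vectors in $\R^L$ are also regarded as functions of the mode, and $g\circ f$ is their entrywise product. Time intervals consist of integers. $V^*$ is the dual of a vector space $V$, and $\End(V)$ is the space of linear maps of $V$ into itself.

\section{Problem Statement}

As in \cite{HLZ}, consider the system and cost
\begin{align}
x(k+1)&=A_{\theta(k)}(k)x(k)+B_{\theta(k)}(k)u(k-d),\label{sys}\\
J_N&=\E\Big[\sum_{k=0}^Nx(k)'Q_{\theta(k)}(k)x(k)+\sum_{k=d}^Nu(k-d)'R_{\theta(k)}(k)u(k-d)\nonumber\\
&\qquad+x(N+1)'P_{\theta(N+1)}x(N+1)\Big].\label{cost}
\end{align}
Here $x(k)\in\R^n$, $u(k)\in\R^m$, $N>d\geq2$, and all weights are positive semi-definite. The Markov chain $\theta(k)$ takes values in $\{1,\dots,L\}$ and has transition matrix $\Lambda=(\lambda_{ij})$ and initial distribution $\pi$. The initial data $x(0),u(-d),\dots,u(-1)$ are deterministic. For $0\le k\le N-d$, the decision $u(k)$ is measurable with respect to $\G_k=\sigma(\theta(0),\dots,\theta(k))$.

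Let $S_k$ be the least expected cost incurred after time $k$, given $\theta(k)$, $x(k+1)$ and $u(k-d+1),\dots,u(k)$. For each mode it is a nonnegative quadratic form. Write half of its gradient in $u(k)$ as
\begin{equation}
\varepsilon(k)=W_{\theta(k)}(k)u(k)+T^0_{\theta(k)}(k)x(k+1)+\sum_{t=k-d+1}^{k-1}T_{\theta(k)}(k,t)u(t).\label{eps}
\end{equation}
Throughout we assume the solvability condition of \cite[Theorem 1]{HLZ},
\begin{equation}
W_i(k)>0,\qquad 1\le i\le L,\quad 0\le k\le N-d.\label{reg}
\end{equation}
It holds whenever all $R_i(k)>0$. The optimal controller is then given by $\varepsilon(k)=0$, and $T_i(k,t)$ is the gain denoted by $T_i^{t-k+d}(k)$ in \cite{HLZ}. For $k>N-d$ we set $u(k)=0$, $T^0_i(k)=0$, $T_i(k,t)=0$ and $W_i(k)=I$.

Let $-d<a<c<a+d$. All the inputs $u(t)$, $t\in[a,c)$, occur in the sum in \eqref{eps} exactly when $k\in[c,a+d)$. During this time they act on the control through the block matrix
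\[
\HH(a,c)=\big[T_i(k,t)\big],
\]
whose columns are indexed by $t\in[a,c)$ and whose rows are indexed by the pairs $(k,i)$ with $k\in[c,a+d)\cap[0,N-d]$ and $1\le i\le L$. Thus $\rank\HH(a,c)$ is the least number of linear combinations that can replace this block of inputs while it is pending. The \emph{predictor rank} is
\[
r=\max_{a,c}\ \rank\HH(a,c).
\]

\textbf{Problem 1}: Determine the size of $r$ as a function of $d$, $N$ and $\Lambda$.

\begin{remark}
The formula of \cite{HLZ} gives $r\le m(d-1)$. If $c<0$, then $\HH(a,c)$ is a submatrix of $\HH(a,0)$, so it suffices to consider $c\geq0$. Below we often drop the mode subscript and write, for example, $W(k)$ for $W_{\theta(k)}(k)$.
\end{remark}

\section{Predictor Rank for MJLS with Input Delay}

In this section we first collect three lemmas and then give upper and lower bounds for $r$.

\subsection{Preparations}

The upper bound rests on the following compact form of the gain equations of \cite{HLZ}. Let $x'\Delta_i(k)x$ be the value of $S_k-\varepsilon(k)'W(k)^{-1}\varepsilon(k)$ when $\theta(k)=i$, $x(k+1)=x$ and all its input arguments are zero.

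\begin{lemma}\label{gain}
(gain equation) Fix $0\le k\le N-d$ and deterministic values of $x(k+1)$ and $u(k-d+1),\dots,u(k-1)$. Put $u(l)=0$ for $l\geq k$. Along the resulting trajectory,
\begin{equation}
\varepsilon(k)=\E\Big[B(k+d)'\Delta(k+d)x(k+d+1)-\sum_{l=k+1}^{k+d-1}T(l,k)'W(l)^{-1}\varepsilon(l)\ \Big|\ \theta(k)\Big].\label{ge}
\end{equation}
\end{lemma}
\emph{Proof}. See Appendix A.

\begin{remark}
For independent modes, \eqref{ge} gives back the predictor form of \cite{ZLXF}. The matrices $W,T,\Delta$ are then deterministic, and along the trajectory of the lemma $\E x(l+d)$ is a linear function of $\E x(k+d)$ for $l>k$. Backward induction yields $\varepsilon(k)=W(k)u(k)+C(k)\E[x(k+d)|\G_k]$ for some matrices $C(k)$. A block $[a,c)$ enters this expression only through its mean effect on $x(c+d)$, so $r\le n$.
\end{remark}

Put $V=\Lambda^L\R^L$ and $\rho=\dim V$. Then $\rho$ is the number of nonzero eigenvalues of $\Lambda$, counted with multiplicity. The space $V$ contains $\one$, the restriction $\Lambda_V$ of $\Lambda$ to $V$ is invertible, and $\Lambda^j\R^L=V$ for $j\geq L-\rho$.

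For $f\in V$ write $f[k]=(\Lambda_V^{-k}f)(\theta(k))$. A \emph{window} on $[k_1,k_2]$, where $L\le k_1\le k_2$, is a real function $X$ of $\theta(k_1),\dots,\theta(k_2)$. Define $U_X\in\End(V)$ by
\begin{equation}
U_Xf=\Lambda^{k_1}y,\qquad y(i)=\E\big[Xf[k_2]\ \big|\ \theta(k_1)=i\big].\label{U}
\end{equation}

\begin{lemma}\label{win}
(window formula) (i) If each of the windows $X_2,\dots,X_h$ starts at least $L$ steps after the preceding one ends, then
\[
\E[X_1X_2\cdots X_h]=\pi'U_{X_1}U_{X_2}\cdots U_{X_h}\one .
\]
(ii) Let $\rho\geq2$ and $j\in\{0,1\}$. The functionals $f\mapsto v'\Lambda^j(g\circ f)$, with $v'\one=0$ and $g\in V$, span $V^*$. Those with $g=\one$ span $(V/\R\one)^*$.
\end{lemma}
\emph{Proof}. See Appendix B.

The last lemma lets us prescribe a control law and read off a lower bound from it. Fix system \eqref{sys} and $a\in(-d,0)$. Let the initial inputs on $[a,0)$ depend linearly on a vector $p$, with all other initial data zero. Divide the scalar decisions into groups $\bu_0,\dots,\bu_Z$, where those in $\bu_0$ are taken before time $a+d$. Prescribe admissible \emph{targets} $\bu_j^*$ that are linear in $(p,q)$, where $q$ is a second vector and $\bu_0^*$ depends on $q$ alone. The \emph{cross block} of a quadratic form in $(p,q)$ is the matrix $C$ in its term $2q'Cp$. The form is \emph{separated} if $C=0$.

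\begin{lemma}\label{force}
(forcing) Let $J^0,\dots,J^Z$ be costs of the form \eqref{cost}, where $J^0$ has positive definite input weights. Suppose that for each $j\geq1$, whenever $\bu_i=\bu_i^*$ for all $i<j$,
\begin{equation}
J^j=\|\bu_j-\bu_j^*\|_j^2+D_j(p,q),\label{pen}
\end{equation}
where $\|\cdot\|_j$ is a Euclidean norm on the admissible values of $\bu_j$ and $D_j$ is separated. Let $C$ be the cross block of $J^0$ when all groups equal their targets. Then there are $\mu_1,\dots,\mu_Z>0$ such that, for the cost $J^0+\sum_j\mu_jJ^j$,
\[
\rank\HH(a,0)\geq\rank C.
\]
\end{lemma}
\emph{Proof}. See Appendix C.

\subsection{Solution to the rank problem}

We begin with what the rank means for an implementation.

\begin{proposition}
(i) Once the gains have been computed and the initial inputs processed, the optimal $u(k)$ can be obtained from $x(k+1)$ with $O(mn+mr\log d)$ multiplications per step.

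(ii) Let every mode have positive probability at every time. Suppose that a controller is optimal for all initial data and is given a continuous encoding of the initial inputs in $\R^{r'}$. Suppose that at time $k$ its only other information is $\theta(0),\dots,\theta(k)$, $x(0),\dots,x(k+1)$, its own earlier decisions and the inputs $u(t)$ with $t\le k-d$. Then $r'\geq\rank\HH(a,0)$ for every $a\in(-d,0)$.
\end{proposition}
\emph{Proof}. See Appendix D.

\begin{theorem}\label{up}
For every transition matrix and all coefficients satisfying \eqref{reg},
\begin{equation}
r\le\big(nL\rho+mL(L-\rho)\big)\sum_{j=0}^{2\lfloor N/d\rfloor-1}\rho^{\,j}.\label{ub}
\end{equation}
\end{theorem}
\emph{Proof}. See Appendix E.

Below, ``almost all coefficients'' refers to the time-varying data in \eqref{sys}--\eqref{cost} with all $R_i(k)>0$, and means all such data outside a proper algebraic subset. The chain is fixed.

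\begin{theorem}\label{low}
Let $\Lambda^\nu$ have positive entries for some $\nu\geq1$, and let $\rho\geq2$, $n\geq3$, $m\geq1$, $K\geq1$. Put
\[
M=(n-2)(\rho-1)\rho^{2K}.
\]
If $d\geq4(\nu+L+1)M$ and $N+1\geq(K+1)d$, then there is $a\in(-d,0)$ such that $r\geq\rank\HH(a,0)\geq M$ for almost all coefficients.
\end{theorem}

\begin{corollary}
Let $\Lambda$ be irreducible and aperiodic with $\rho\geq2$, and let $n\geq3$. There are constants $c_1,c_2>0$, depending only on $n$, $m$ and $\Lambda$, such that for all $N>d\geq2$ and almost all coefficients,
\[
c_1\min\{d,\rho^{2N/d}\}\le r\le c_2\min\{d,\rho^{2N/d}\}.
\]
\end{corollary}
\emph{Proof of Theorem 2 and Corollary 1}. See Appendix F.

\begin{remark}
In the setting of Corollary 1, let $d\to\infty$. The rank stays bounded if and only if $N/d$ does. It is of order $d$, as in the formula of \cite{HLZ}, if and only if $N\geq\frac d2\log_\rho d-O(d)$. If $\Lambda$ is invertible and $N+1=(K+1)d$, the ratio of the bounds in Theorems 1 and 2 is less than
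\[
\frac n{n-2}\Big(\frac L{L-1}\Big)^2\le12,
\]
and the left side tends to $1$ as $n$ and $L$ grow.
\end{remark}

The coefficients in Theorem 2 vary with time, as \cite{HLZ} allows. This can be avoided at a price in dimension that is only linear in $K$.

\begin{theorem}\label{lti}
Let all $\lambda_{ij}>0$, $\rho\geq2$, $K\geq1$, $d\geq2\rho^{4K}+2L$ and $N\geq(K+2)d$. There are time-invariant $A_i,B_i$, $Q_i\geq0$, $R_i>0$ and terminal weights $P_i\geq0$, which may depend on $K$, $d$ and $N$, with
\[
n=K\rho^2(L+2)+1,\qquad m=2K\rho^2+1,\qquad r\geq\rho^{2K-1}.
\]
Hence, for such a chain, no bound $r\le F(n,m)\,b^{N/d}$ with $F$ a polynomial and $0<b<\rho^2$ holds for all time-invariant systems.
\end{theorem}
\emph{Proof}. See Appendix G.

\section{Numerical Examples}

We evaluate the bounds for the chain used in the example of \cite{HLZ},
\[
\Lambda=\begin{bmatrix}0.9&0.1\\0.3&0.7\end{bmatrix}.
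\]
Its eigenvalues are $1$ and $0.6$, so $L=\rho=2$ and $\nu=1$. For the second-order single-input system of that example, Theorem 1 gives $r\le8(4^{\lfloor N/d\rfloor}-1)$. If $d=10^4$ and $N<3d$, any block of the $9999$ pending inputs can therefore be replaced by $120$ numbers. Table 1 lists both bounds for $n=3$ and $m=1$.

\begin{table}[h]
\centering
\caption{Bounds on $r$ for almost all time-varying coefficients}\vspace{2mm}
\begin{tabular}{c|c|c|c}
\hline
$N+1$ & lower bound & valid for & upper bound (all $d$)\\
\hline
$2d$ & 4 & $d\geq64$ & 36\\
$3d$ & 16 & $d\geq256$ & 180\\
$4d$ & 64 & $d\geq1024$ & 756\\
$5d$ & 256 & $d\geq4096$ & 3060\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

The predictor rank of the optimal controller for an MJLS with input delay is bounded in terms of $N/d$ and the dimensions alone. For irreducible aperiodic chains with $\rho\geq2$, $n\geq3$ and almost all time-varying coefficients, its order is $\min\{d,\rho^{2N/d}\}$. For these systems, the controller of \cite{HLZ} admits summaries of size $o(d)$ below the horizon $\frac d2\log_\rho d+O(d)$, and none beyond it. We have not determined the growth for $n\le2$ or for time-invariant systems of fixed dimensions, and we make no claim about approximately optimal controllers.

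\appendix

\section{Proof of Lemma 1}

Completing the square shows that the minimum of $S_l$ over $u(l)$ is $S_l-\varepsilon(l)'W(l)^{-1}\varepsilon(l)$, whatever value of $u(l)$ is substituted. Let $\mathrm{cost}(l)$ be the term of \eqref{cost} incurred at time $l$. Dynamic programming gives
\[
S_{l-1}=\E\big[\mathrm{cost}(l)+S_l-\varepsilon(l)'W(l)^{-1}\varepsilon(l)\ \big|\ \G_{l-1}\big].
\]
With our conventions this also holds for $N-d<l\le N$. Take $u(k)=v$ and $u(l)=0$ for $l>k$, and iterate from $l=k+1$ to $l=k+d$:
\begin{align*}
S_k=\E\Big[&\sum_{l=k+1}^{k+d}\mathrm{cost}(l)-\sum_{l=k+1}^{k+d-1}\varepsilon(l)'W(l)^{-1}\varepsilon(l)\\
&+x(k+d+1)'\Delta(k+d)x(k+d+1)\ \Big|\ \theta(k)\Big].
\end{align*}
The vector $v$ enters the first sum only through $v'R(k+d)v$. It adds $T(l,k)v$ to $\varepsilon(l)$ and $B(k+d)v$ to $x(k+d+1)$. Taking half the gradient at $v=0$ gives \eqref{ge}.

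\section{Proof of Lemma 2}

(i) With the notation of \eqref{U}, let $0\le k\le k_1-L$. Then $\Lambda^{k_1-k}y$ belongs to $V$, so it equals $\Lambda_V^{-k}U_Xf$. The Markov property gives
\[
\E\big[Xf[k_2]\ \big|\ \G_k\big]=(U_Xf)[k].
\]
Apply this to $X_h$ with $f=\one$, then to $X_{h-1}$, and so on. Each time take $k$ to be the end of the preceding window, and finally take $k=0$.

(ii) The map $\Lambda^j$ is injective on $V$ and fixes $\one$. So for $f\in V$, the vector $\Lambda^jf$ is constant if and only if $f$ is. The common kernel of the functionals with $g=\one$ is therefore $\R\one$, which proves the second assertion. Since $\rho\geq2$, there is a nonconstant $g\in V$. For this $g$, some $v$ with $v'\one=0$ has $v'\Lambda^j(g\circ\one)\neq0$. The common kernel of all the functionals is thus zero.

\section{Proof of Lemma 3}

The chain and the horizon are finite. Hence the admissible values of each group, identified almost surely, form a finite-dimensional space. The groups can be chosen independently, because $\G_k$ is generated by the modes alone.

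For $0\le j\le Z$, let $\Phi_j(p,q)$ be the minimum of $J^0+\sum_{i>j}\mu_iJ^i$ over $\bu_{j+1},\dots,\bu_Z$, with $\bu_0,\dots,\bu_j$ fixed at their targets. This is a quadratic form, and the cross block of $\Phi_Z$ is $C$.

Suppose that $\mu_{j+1},\dots,\mu_Z$ have been chosen so that the cross block of $\Phi_j$ has rank at least $\rank C$. Let $\Psi(p,q,\bu_j)\geq0$ be the minimum defining $\Phi_j$, but with $\bu_j$ left as a variable. By \eqref{pen},
\[
\Phi_{j-1}-\mu_jD_j=\min_{\bu_j}\big\{\mu_j\|\bu_j-\bu_j^*\|_j^2+\Psi(p,q,\bu_j)\big\}.
\]
The minimum is at most $\Phi_j(p,q)$, so the minimizer tends to $\bu_j^*$ as $\mu_j\to\infty$. The right side therefore tends to $\Phi_j(p,q)$ for every $(p,q)$. Since $D_j$ is separated, the cross block of $\Phi_{j-1}$ tends to that of $\Phi_j$. For large $\mu_j$ its rank is at least $\rank C$. Choosing $\mu_Z,\dots,\mu_1$ in turn, we find that the cross block $C_0$ of $\Phi_0$ has rank at least $\rank C$.

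Now suppose that $\HH(a,0)$ annihilates the initial inputs determined by $p$. Since $x(k+1)=0$ for $k<a+d$, induction in \eqref{eps} shows that the optimal decisions vanish before time $a+d$. In particular $\bu_0=0$ is optimal, so $\Phi_0(p,0)\le\Phi_0(p,q)$ for all $q$. This forces $C_0p=0$. Hence $\rank\HH(a,0)\geq\rank C_0$.

\section{Proof of Proposition 1}

(i) For every dyadic interval $[a,c)=[j2^h,(j+1)2^h)$ of length less than $d$ with $a>-d$, factor $\HH(a,c)$ through $\R^r$. Multiply the inputs of the interval by the right factor as they are issued, and store the resulting vector in $\R^r$. Each input lies in $O(\log d)$ such intervals, so this costs $O(mr\log d)$ per step. The interval $[k-d+1,k)$ is a disjoint union of $O(\log d)$ dyadic intervals. The control is obtained from their stored vectors and $x(k+1)$, with $W^{-1}$ absorbed into the left factors and $T^0$.

(ii) Take initial data that vanish except for a vector $p$ of inputs on $[a,0)$, and restrict $p$ to a complement of $\ker\HH(a,0)$. If $r'<\rank\HH(a,0)$, the Borsuk--Ulam theorem gives $p\neq0$ such that $p$ and $-p$ have the same encoding. Before time $a+d$, all states and applied inputs that the controller can read are zero. So it makes the same decisions for $p$ and $-p$. The optimal decisions are linear in $p$, hence they vanish before time $a+d$. As every mode has positive probability, \eqref{eps} gives $\HH(a,0)p=0$, a contradiction.

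\section{Proof of Theorem 1}

Fix $a$ and $c\geq0$, and put $\bar a=a+d$ and $\bar r=\rank\HH(c,\bar a)$. We claim that
\begin{equation}
\rank\HH(a,c)\le\rho(\bar r+nL)+mL(L-\rho).\label{step}
\end{equation}
We may assume $c\le N-d$, since otherwise $\HH(a,c)$ has no rows.

Let $p$ be a deterministic input sequence supported on $[a,c)$. Consider the trajectory from $x(0)=0$ driven by $p$ alone, and the associated $\varepsilon(l)$. Then $x(l)=0$ for $l\le\bar a$. So for $l\in[c,\bar a)$ with $l\le N-d$, the vector $\varepsilon(l)$ is the block of $\HH(a,c)p$ with index $(l,\theta(l))$. Apply \eqref{ge} at a time $k\in[c,\bar a)$ with $k\le N-d$, and split the terms into three groups.

\emph{Terms with $k<l<\bar a$.} We move these to the left side.

\emph{Terms with $\bar a\le l<c+d$.} All these times occur in \eqref{ge}, because $k\geq c$. A rank factorization of $\HH(c,\bar a)$ gives $T_i(l,k)=C_i(l)Z(k)$ with $Z(k)\in\R^{\bar r\times m}$, where $C_i(l)=0$ for $l>N-d$. These terms add up to $Z(k)'Y^0$, where
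\[
Y^0=-\sum_{l=\bar a}^{c+d-1}C_{\theta(l)}(l)'W(l)^{-1}\varepsilon(l)
\]
does not depend on $k$.

\emph{The first term and the terms with $l\geq c+d$.} All of $p$ has been applied before time $c+d$. The sum of these terms is therefore a matrix, depending on $k$ and $\theta(c+d),\dots,\theta(k+d)$, times $x(c+d)$. Conditioning on $\G_{c+d}$ replaces it by $\sum_{j=1}^L\Gamma_j(k)Y^j$. Here the $\Gamma_j(k)$ are deterministic and $Y^j=1\{\theta(c+d)=j\}x(c+d)$.

Stack $Y^0,\dots,Y^L$ into a vector $Y\in\R^{\bar r+nL}$. It is linear in $p$, does not depend on $k$, and involves only the modes from time $\bar a$ on. With $y_j=\E[Y|\theta(\bar a)=j]$ we obtain, on $\{\theta(k)=i\}$,
\begin{equation}
\varepsilon(k)+\E\Big[\sum_{k<l<\bar a}T(l,k)'W(l)^{-1}\varepsilon(l)\ \Big|\ \theta(k)=i\Big]=\Gamma(k)\sum_{j=1}^L(\Lambda^{\bar a-k})_{ij}\,y_j\label{tri}
\end{equation}
for a deterministic matrix $\Gamma(k)$ that is independent of $p$.

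Impose the conditions $\sum_j(\Lambda^{L-\rho})_{ij}y_j=0$ for all $i$. Since $\rank\Lambda^{L-\rho}=\rho$, they amount to at most $\rho(\bar r+nL)$ linear conditions on $p$. They make the right side of \eqref{tri} vanish whenever $\bar a-k\geq L-\rho$. At most $mL(L-\rho)$ further conditions make it vanish for the remaining pairs $(k,i)$. Backward induction on $k$ in \eqref{tri} then gives $\HH(a,c)p=0$. This proves \eqref{step}.

Finally put $a_0=a$, $a_1=c$, $a_{j+2}=a_j+d$ and $K=\lfloor N/d\rfloor$. Inequality \eqref{step} bounds $\rank\HH(a_j,a_{j+1})$ in terms of $\rank\HH(a_{j+1},a_{j+2})$. Since $a_{2K+1}\geq Kd>N-d$, the matrix $\HH(a_{2K},a_{2K+1})$ has no rows. Applying \eqref{step} $2K$ times gives \eqref{ub}.

\section{Proof of Theorem 2 and Corollary 1}

The dynamic programming recursion expresses the gains as rational functions of the coefficients, defined whenever all $R_i(k)>0$. A minor of $\HH(a,0)$ that is nonzero for one such choice is nonzero outside a proper algebraic subset. So one example suffices. We take $m=1$, since further inputs can be left unused. The gains do not depend on $\pi$, and we take $\pi$ uniform.

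\medskip
(i) \emph{The schedule.} Put $\ell=\nu+L+1$ and $D=4M$. Define $\tau_s=s\ell$ for $0\le s<D$, and extend to all integers by $\tau_{s+D}=\tau_s+d$. Since $d\geq D\ell$, we have $\tau_{s+1}-\tau_s\geq\ell$. We call $s$ a \emph{slot}, and write
\[
\alpha_s=u(\tau_s),\qquad\beta_s=u(\tau_s+1).
\]
\emph{Segment} $h$ consists of the slots with $2Mh<s<2M(h+1)$. For $1\le j\le M$ define two \emph{strands} of slots:
\begin{align*}
p_j\text{-strand}:&\quad j-2M+b(D+1),&&0\le b\le K+1,\\
q_j\text{-strand}:&\quad j+b(D+1),&&0\le b\le K.
\end{align*}
As $M\geq4^K$, we have $j+b<2M$. So the slot with index $b$ lies in segment $2b-1$ for a $p$-strand and in segment $2b$ for a $q$-strand, and the strands are disjoint.

The first slot of a strand is its \emph{source}, the last is its \emph{sink}, and the others are \emph{relays}. Relays lie in segments $1,\dots,2K-1$. Their inputs are issued before time $Kd$, so they are decisions. Sinks lie in segments $2K$ and $2K+1$, after all relays. Put $a=\tau_{-2M}$. The inputs of the $p$-sources are issued in $[a,0)$ and those of the $q$-sources in $[0,a+d)$.

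The following labels will be chosen in step (v). Each strand has a unit vector of $\R^{n-2}$ from the standard basis, denoted by $c_s$ at each of its slots. Each $q$-source, relay and sink has a mode $i_s$. Each relay and sink has a vector $v_s$ with $v_s'\one=0$. Each relay has a vector $g_s\in V$, and we put $\tilde g_s=\Lambda_V^{-d}g_s$. At sinks, $g_s=\one$. For relays and sinks define
\[
\varphi_s(j)=\frac{v_s(j)}{(\Lambda^\nu)_{i_sj}},\qquad
\xi_s=1\{\theta(\tau_s-\nu)=i_s\}\,\varphi_s(\theta(\tau_s)).
\]
For every $f\in\R^L$,
\begin{equation}
\E[\xi_sf(\theta(\tau_s))\,|\,\G_{\tau_s-\nu}]=1\{\theta(\tau_s-\nu)=i_s\}\,v_s'f.\label{xi}
\end{equation}
In particular $\E[\xi_s|\G_{\tau_s-\nu}]=0$.

\medskip
(ii) \emph{The system.} The state is $(x^1,x^2,y)\in\R\times\R\times\R^{n-2}$. An instruction at time $k$ defines the state at time $k+1$, and $\theta$ stands for $\theta(k)$. For each relay or sink $s$, the instructions are
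\begin{align*}
\text{at }\tau_{s-1}+1:&\quad x^2\leftarrow\beta_{s-D-1},\\
\text{at }\tau_s-\nu:&\quad x^2\leftarrow1\{\theta=i_s\}x^2,\\
\text{at }\tau_s:&\quad y\leftarrow y+\varphi_s(\theta)x^2c_s.
\end{align*}
For each relay $s$ there are two more:
\begin{align*}
\text{at }\tau_s+d:&\quad x^1\leftarrow\alpha_s,\quad y\leftarrow y-\alpha_sc_s,\\
\text{at }\tau_s+d+1:&\quad x^1\leftarrow\beta_s-\tilde g_s(\theta)x^1.
\end{align*}
Simultaneous increments of $y$ are added, and coordinates without an instruction are unchanged. Every input is used exactly $d$ steps after it is issued, so this is a system of the form \eqref{sys}. Different slots use $x^1$, and likewise $x^2$, during disjoint intervals. Hence the first three instructions add $\xi_s\beta_{s-D-1}c_s$ to $y$.

\medskip
(iii) \emph{Targets and penalties.} At the source of the $p_j$-strand take the initial input $\beta_s=\beta_s^*=p_j$. All other initial data are zero. The group $\bu_0$ consists of the $\beta_s$ at the $q$-sources, with targets $\beta_s^*=q_j1\{\theta(\tau_s+1)=i_s\}$. Along each strand put $\eta_s=\xi_s\beta^*_{s-D-1}$ at relays and sinks, and at relays put
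\[
\alpha_s^*=\eta_s,\qquad\beta_s^*=g_s(\theta(\tau_s+1))\eta_s.
\]
These targets are admissible. Each target and each $\eta_s$ is a random multiple of a single coordinate of $(p,q)$.

Let $\bu_1$ consist of the decisions that do not enter the system. Its target is zero and its penalty is the expected sum of their squares. The remaining groups are the single decisions $\alpha_s,\beta_s$ at relays, in order of time. We check \eqref{pen} for them.

The penalty for $\alpha_s$ is $\E|y(\tau_s+d+1)|^2$. Every slot $s'\le s+D$ satisfies $s'-D-1<s$. So if the earlier groups equal their targets,
\[
y(\tau_s+d+1)=(\alpha_s^*-\alpha_s)c_s+\sum_{s<s'\le s+D}\eta_{s'}c_{s'},
\]
where the sum is over relays and sinks. Each $\eta_{s'}$ has mean zero given $\G_{\tau_{s'}-\nu}$, and all preceding terms are measurable with respect to this $\sigma$-field. The terms are therefore orthogonal. The penalty equals $\E(\alpha_s-\alpha_s^*)^2+\sum\E\eta_{s'}^2$, and the last sum is separated.

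The penalty for $\beta_s$ is $\E[x^1(\tau_s+d+2)^2]$. If $\alpha_s=\alpha_s^*$, then $\Lambda^d\tilde g_s=g_s$ shows that it equals
\[
\E(\beta_s-\beta_s^*)^2+\E\big[\big(\tilde g_s(\theta(\tau_s+d+1))-g_s(\theta(\tau_s+1))\big)^2\eta_s^2\big],
\]
and the second term is separated.

All these state penalties are charged no later than $N_0=(K+1)d-1\le N$. Choose a nonconstant $w\in V$ with positive entries, and put
\[
J^0=\E\Big[w(\theta(N_0))|y(N_0)|^2+\sum_{k=0}^{N-d}u(k)^2\Big].
\]
By Lemma 3, it remains to make the cross block of $J^0$ at the targets nonsingular.

\medskip
(iv) \emph{The cross block.} At the targets, the sum of squares in $J^0$ is separated. The increment of $y$ at each relay is cancelled $d$ steps later, so $y(N_0)=\sum_{\text{sinks}}\eta_sc_s$.

Fix $j$ and $j'$. For $0\le h\le2K+1$, let $s_h$ be the slot in segment $h$ of the $q_{j'}$-strand if $h$ is even, and of the $p_j$-strand if $h$ is odd. Put $X_s=1\{\theta(\tau_s+1)=i_s\}$ at a $q$-source, and $X_s=\xi_sg_s(\theta(\tau_s+1))$ at a relay or sink. Then
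\[
C_{j'j}=(c_{s_0}'c_{s_1})\,\E\big[X_{s_0}X_{s_1}\cdots X_{s_{2K+1}}w(\theta(N_0))\big].
\]
The choice of $\ell$ provides the gaps required in Lemma 2(i). By \eqref{U} and \eqref{xi}, $U_{X_s}f=\psi_s(f)f_s$, where
\begin{align*}
f_s&=\Lambda^{\tau_s+1}e_{i_s},&\psi_s(f)&=(\Lambda_V^{-\tau_s-1}f)(i_s)&&\text{at a $q$-source},\\
f_s&=\Lambda^{\tau_s-\nu}e_{i_s},&\psi_s(f)&=v_s'\Lambda(g_s\circ\Lambda_V^{-\tau_s-1}f)&&\text{at a relay or sink}.
\end{align*}
Consequently
\begin{equation}
C_{j'j}=(\pi'f_{s_0})\,(c_{s_0}'c_{s_1})\Big(\prod_{h=1}^{2K+1}\psi_{s_{h-1}}(f_{s_h})\Big)\psi_{s_{2K+1}}(\Lambda^{N_0}w).\label{cross}
\end{equation}

\medskip
(v) \emph{The labels.} The first factor in \eqref{cross} is a positive probability that depends only on $j'$. Since $\Lambda^{N_0}w$ is nonconstant, we can choose $v_s$ at each $p$-sink so that the last factor is $1$. What remains is the natural pairing of
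\begin{align*}
\mathbf P_j&=c_{s_1}\otimes(f_{s_1}\otimes\psi_{s_1})\otimes\cdots\otimes(f_{s_{2K-1}}\otimes\psi_{s_{2K-1}})\otimes(f_{s_{2K+1}}+\R\one),\\
\mathbf Q_{j'}&=c_{s_0}\otimes(\psi_{s_0}\otimes f_{s_2})\otimes\cdots\otimes(\psi_{s_{2K-2}}\otimes f_{s_{2K}})\otimes\psi_{s_{2K}}.
\end{align*}
Here $\mathbf P_j$ lies in the space
\[
\mathcal T=\R^{n-2}\otimes(V\otimes V^*)^{\otimes K}\otimes(V/\R\one),\qquad\dim\mathcal T=M,
\]
and $\mathbf Q_{j'}\in\mathcal T^*$, because $\psi_{s_{2K}}(\one)=0$ at the sink $s_{2K}$.

Each of these tensors depends only on the labels of its own strand, and its factors can be chosen independently. Each factor ranges over a spanning set of its space. This is clear for $c_s$, for $f_s$ and for $\psi_s$ at a source, and it is Lemma 2(ii) for $\psi_s$ at a relay or $q$-sink. So for every $j$ the possible values of $\mathbf P_j$ span $\mathcal T$, and we can choose $\mathbf P_j$ outside the span of $\mathbf P_1,\dots,\mathbf P_{j-1}$. We do the same for the $\mathbf Q_{j'}$. The two families are then bases of $\mathcal T$ and $\mathcal T^*$, so $C$ is nonsingular. This proves Theorem 2.

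\medskip
(vi) \emph{Corollary 1.} The upper bound follows from Theorem 1 and $r\le m(d-1)$. For the lower bound, fix $\nu$ such that $\Lambda^\nu$ has positive entries, and take the largest $K\geq1$ allowed by Theorem 2. Then $r\geq\rho^{2K}$ for almost all coefficients. By maximality, either $K>N/d-2$ or $\rho^{2K}>d/(4\ell n\rho^3)$, which gives the claim.

If no $K\geq1$ is allowed, then $\min\{d,\rho^{2N/d}\}$ is bounded by a constant, and one example with $r\geq1$ suffices. Take $A=I$, $Q=0$, $R=I$, $P=I$, and let $B(k)=e_1e_1'$ for $k\in\{d-1,d\}$ and $B(k)=0$ otherwise. The $(1,1)$ entry of $T(0,-1)$ is then $1$.

\section{Proof of Theorem 3}

We now give each relay stage its own states and inputs. The dependence on time will come from the terminal weight. In this appendix $M=\rho^{2K}$, and $\pi$ is uniform.

\medskip
(i) \emph{The system.} By Lemma 2(ii), there are triples $(i_\omega,v_\omega,g_\omega)$, $0\le\omega<\rho^2$, with $v_\omega'\one=0$ and $g_\omega\in V$, such that the maps
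\[
F_\omega f=v_\omega'(g_\omega\circ f)\,\Lambda_V^{-L-1}\Lambda^Le_{i_\omega}
\]
form a basis of $\End(V)$. Put $\tilde g_\omega=\Lambda_V^{-d}g_\omega$, $\varphi_\omega(j)=v_\omega(j)/\lambda_{i_\omega j}$ and
\[
\xi_\omega(k)=1\{\theta(k-1)=i_\omega\}\,\varphi_\omega(\theta(k)).
\]
Then $\E[\xi_\omega(k)|\G_{k-1}]=0$. Choose numbers $\chi_{ij}$ with $\sum_j\lambda_{ij}\chi_{ij}=0$ and $\sum_j\lambda_{ij}\chi_{ij}^2=1$ for all $i$. Positive numbers $z_{b,\omega}$ and $\kappa$ will be fixed in step (iv).

For every pair $(b,\omega)$ with $1\le b\le K$ there are two scalar inputs $\alpha,\beta$ and $L+2$ scalar states. With the subscript $(b,\omega)$ omitted, they satisfy
\begin{align*}
x^i(k+1)&=1\{\theta(k)=i\}\beta(k-d),\qquad1\le i\le L,\\
y(k+1)&=y(k)+\varphi_\omega(\theta(k))x^{i_\omega}(k)-\alpha(k-d),\\
\zeta(k+1)&=\sqrt z\,\zeta(k)+\sum_i\chi_{i\theta(k)}x^i(k).
\end{align*}
There is one further input $\delta$ and one further state, with $x^0(k+1)=x^0(k)+\delta(k-d)$. This system is time-invariant and has the stated dimensions.

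\medskip
(ii) \emph{Targets and penalties.} Put $a=-M^2-L$. Let $\sigma_0(t)=p_t$ for $t\in[a,-L)$, let $\sigma_0(k)=q_k$ for $k\in[0,M^2)$, and let $\sigma_0=0$ elsewhere. Put $\gamma_{1,\omega}(k)=z_{1,\omega}^k$. For $b\geq2$ put
\[
\gamma_{b,\omega}(k)=\frac{\kappa}{1+\kappa z_{b,\omega}^{-k}}\quad(k<N-d),\qquad\gamma_{b,\omega}(N-d)=\kappa .
\]
Define the targets recursively by
\begin{align*}
\beta^*_{b,\omega}(k)&=\gamma_{b,\omega}(k)\sigma_{b-1}(k),&\alpha^*_{b,\omega}(k)&=\xi_\omega(k)\beta^*_{b,\omega}(k-d-1),\\
\sigma_b(k)&=\sum_\omega g_\omega(\theta(k))\alpha^*_{b,\omega}(k),&\delta^*(k)&=\sigma_K(k),
\end{align*}
where $\alpha^*_{b,\omega}(k)=\sigma_b(k)=0$ for $k\le0$ and $b\geq1$. The initial inputs are $\beta_{1,\omega}(t)=\beta^*_{1,\omega}(t)$, and all other initial data vanish. For fixed $b$ and $k$, the $\alpha^*_{b,\omega}(k)$ and $\sigma_b(k)$ are random multiples of the single number $\sigma_0(k-b(d+1))$.

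The group $\bu_0$ consists of the $\beta_{1,\omega}(k)$ with $0\le k<M^2$. Note that $M^2\le a+d$. The next group consists of the other decisions $\beta_{1,\omega}(k)$, whose targets are zero. Its penalty is $\E\sum_{\omega}\sum_{k=0}^{N-d}\beta_{1,\omega}(k)^2$, which satisfies \eqref{pen}. Each remaining scalar input, over the whole horizon, forms one group. They are ordered as $\alpha_{1,\cdot},\beta_{2,\cdot},\alpha_{2,\cdot},\dots,\alpha_{K,\cdot},\delta$.

The penalty for $\alpha=\alpha_{b,\omega}$ is $\E\sum_{k=0}^{N+1}y(k)^2$. If $\beta=\beta^*$, the increments $\eta(k)=\xi_\omega(k)\beta^*(k-d-1)$ of $y$ are martingale differences. By orthogonality, as in Appendix F, the penalty equals
\[
\sum_{l=0}^{N-d}\E\Big(\sum_{k=0}^l\big(\alpha(k)-\alpha^*(k)\big)\Big)^2
\]
plus a linear combination of the $\E\eta(k)^2$. This has the form \eqref{pen}.

Put $\tilde\sigma_b(k)=\sum_\omega\tilde g_\omega(\theta(k+d))\alpha_{b,\omega}(k)$. When the $\alpha_{b,\omega}$ equal their targets, $\E[\tilde\sigma_b(k)|\G_k]=\sigma_b(k)$. For $b\geq2$, the penalty for $\beta=\beta_{b,\omega}$ is
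\[
\E\sum_{k=0}^{N-d}\big(\beta(k)-\kappa\tilde\sigma_{b-1}(k)\big)^2+\kappa z^{-(N-d-1)}\E\zeta(N+1)^2 .
\]
The first part is given by time-invariant, mode-dependent input weights. By the choice of $\chi$, the second part equals $\kappa\sum_{k=0}^{N-d-1}z^{-k}\E\beta(k)^2$. Complete the square for each $k$. This gives $\sum_k(\kappa/\gamma(k))\E(\beta(k)-\beta^*(k))^2$ plus terms that each involve one coordinate of $(p,q)$, so \eqref{pen} holds. The penalty $\E\sum_k(\delta(k)-\tilde\sigma_K(k))^2$ for $\delta$ satisfies \eqref{pen} in the same way.

Finally let $J^0=\E[x^0(N+1)^2+\sum_{k=0}^{N-d}|u(k)|^2]$. All the running weights are time-invariant, and so are those of the cost supplied by Lemma 3.

\medskip
(iii) \emph{The cross block.} For a source time $t$ put $t_b=t+b(d+1)$, and let
\[
X_b(t)=\sum_\omega\gamma_{b,\omega}(t_{b-1})\,\xi_\omega(t_b)\,g_\omega(\theta(t_b)).
\]
This is a window on $[t_b-1,t_b]$, and by \eqref{U} its operator is
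\[
U_b(t)=\Lambda_V^{t_b}\Big(\sum_\omega\gamma_{b,\omega}(t_{b-1})F_\omega\Big)\Lambda_V^{-t_b}.
\]
Since $M^2+K\le d$, we have $0\le t_K\le N-d$. At the targets, therefore,
\[
x^0(N+1)=\sum_t\sigma_0(t)X_1(t)\cdots X_K(t).
\]
For $t\in[a,-L)$ and $k\in[0,M^2)$ we have $L+1\le k-t\le d-L$. So the windows of $t$ and $k$ alternate, with gaps of at least $L$. Lemma 2(i) gives
\begin{equation}
C_{kt}=\pi'U_1(t)U_1(k)U_2(t)U_2(k)\cdots U_K(t)U_K(k)\one .\label{inter}
\end{equation}
This is a fixed bilinear form on $\End(V)^{\otimes K}$, evaluated at $\mathbf P(t)$ and $\mathbf P(k)$, where $\mathbf P(t)=U_1(t)\otimes\cdots\otimes U_K(t)$. In a basis of matrix units, the form is a Kronecker product of $2K-1$ identity matrices of order $\rho$, one for each pair of adjacent factors, and a matrix of rank one built from $\pi$ and $\one$. The latter is nonzero because $\pi'\one=1$. The form thus has rank $\rho^{2K-1}$.

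\medskip
(iv) \emph{The parameters.} As $\kappa\to\infty$, every $\gamma_{b,\omega}(l)$ occurring in \eqref{inter} tends to $z_{b,\omega}^l$. It suffices to show that the limiting matrix has rank $\rho^{2K-1}$, and then to fix $\kappa$ large.

Let $\mathbf S$ act on $\End(V)^{\otimes K}$ by conjugation with $\Lambda_V$ in each factor. In the limit,
\[
\mathbf P(t)=\sum_{\boldsymbol\omega}(z_{\boldsymbol\omega}\mathbf S)^t\mathbf F_{\boldsymbol\omega},\qquad z_{\boldsymbol\omega}=\prod_{b=1}^Kz_{b,\omega_b},
\]
where $\boldsymbol\omega=(\omega_1,\dots,\omega_K)$ runs over all $M$ words. The tensors
\[
\mathbf F_{\boldsymbol\omega}=\bigotimes_{b=1}^Kz_{b,\omega_b}^{(b-1)(d+1)}\Lambda_V^{b(d+1)}F_{\omega_b}\Lambda_V^{-b(d+1)}
\]
form a basis. Take $z_{b,\omega}=z_0^{\omega\rho^{2(b-1)}}$. The $z_{\boldsymbol\omega}$ are then distinct integer powers of $z_0$. Since $\mathbf S$ is invertible, the operators $z_{\boldsymbol\omega}\mathbf S$ have pairwise disjoint spectra for large $z_0$.

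Suppose that a linear functional $\phi$ annihilates $\mathbf P(t)$ at $M^2$ consecutive integers. The sequence $\phi(\mathbf P(t))$, extended to all integers by the last formula for $\mathbf P(t)$, satisfies a linear recurrence of order $M^2$ with nonzero characteristic roots. So it vanishes identically. Its $M$ summands have disjoint sets of characteristic roots, hence each of them vanishes. At $t=0$ this gives $\phi(\mathbf F_{\boldsymbol\omega})=0$ for every word, so $\phi=0$.

Thus $\mathbf P$ takes values that span $\End(V)^{\otimes K}$ on each of the two source intervals, and the limit of \eqref{inter} has rank $\rho^{2K-1}$. Lemma 3 now gives $r\geq\rho^{2K-1}$. The last assertion of the theorem follows by taking $N=(K+2)d$ and letting $K\to\infty$.

\end{document}
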